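# The Price of Hedging in Regime Switching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regime switching bandit, a hidden Markov chain drives the rewards of all arms, and the learner is compared with an oracle that knows the model and acts on its belief about the regime. We ask whether a learner can compete with this oracle while keeping the classical guarantee against the best fixed arm, in case the model is wrong. Over $T$ periods, regret $A$ to the best fixed arm against adaptive adversaries and regret $B$ to the oracle can be guaranteed together if and only if, up to logarithmic factors,
$$A,B\ge\sqrt T\qquad\text{and}\qquad AB\max\{A,B\}\ge T^2 .$$
Holding either regret at $\sqrt T$ therefore raises the other to $T^{3/4}$, and the best common rate is $T^{2/3}$. The lower bound needs only two regimes and two arms, and it holds even when the model is known. Against oblivious adversaries the conflict disappears, and one algorithm attains $\tilde O(\sqrt T)$ for both regrets.

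## 1 Introduction

There are two established ways to handle a multi-armed bandit whose rewards keep changing. The adversarial approach assumes nothing about the rewards and settles for a weak benchmark, the best fixed arm [4]. The model-based approach assumes a structure and aims higher. Zhou, Xiong, Chen and Gao [21] assume that all arms are modulated by one hidden Markov chain. Their SEEU algorithm has regret $\tilde O(T^{2/3})$ against the optimal policy of the resulting partially observable Markov decision process (POMDP). We call this policy the *oracle*.

These two guarantees are the first and last rows of the comparison table in [21]. In this paper we ask whether one algorithm can have both.

The question matters because a regime model is only a hypothesis. A trader may want to exploit bull and bear markets if they exist, and still not fall behind a buy-and-hold strategy if they do not, or if other traders react to her orders. We call this *hedging*. For i.i.d. rewards, hedging costs nothing in the minimax rate. We show that with two regimes it has a polynomial price.

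**Our Contribution.** We obtain three results.

First, we prove the lower bound $AB\max\{A,B\}=\Omega(T^2)$ (Theorem 2). Up to logarithms, it holds for *every* persistent two-regime chain and every informative arm, once a suitable constant arm is added. The cause is that the oracle spends reward on information and earns it back later. To verify that a fixed arm is not doing better, the learner must sometimes pull that arm just when the information is about to pay. Each such check costs a constant, however small the oracle's net advantage is.

Second, we give an algorithm that matches the lower bound along the whole frontier without knowing the transition matrix or the mean rewards (Theorem 1). This gives the exponent of [21] a new meaning. Oracle regret $T^{2/3}$ can be improved polynomially, but only by letting the fixed-arm regret exceed $T^{2/3}$.

Third, we show that the price is due entirely to adversaries that react to past pulls. Against oblivious adversaries, both regrets can be $\tilde O(\sqrt T)$ (Theorem 3).

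**Related Work.** Xiong et al. [20] extend the $T^{2/3}$ bound to controlled POMDPs. Russo, Metelli and Restelli obtain $\tilde O(\sqrt T)$ under rank conditions, with a known observation model [16] and with an unknown one [17]. Other recent bandit models with latent states appear in [11, 13]. All these guarantees assume that the model is correct, and we know of no earlier work that combines the belief-based oracle with an adversarial guarantee.

Best-of-both-worlds algorithms combine adversarial and i.i.d. guarantees [8, 5, 22], also with switching costs [2]. Our plan of testing the model and then falling back on an adversarial algorithm comes from Bubeck and Slivkins [8]. Treating the lead over a baseline as a budget comes from conservative bandits [19].

The closest impossibility result is that of Auer and Chiang [5]. They show that logarithmic i.i.d. regret excludes $\tilde O(\sqrt T)$ expected regret against adaptive adversaries, although the two are compatible for pseudo-regret. Our conflict is between two minimax rates and holds already for pseudo-regret. Arora et al. [3] show that external regret and policy regret are incompatible when both are measured against reactive opponents. Our oracle regret is measured only in environments that ignore the agent. Regret frontiers for other pairs of benchmarks appear in [12, 15], and one branch of ours, $A=T/\sqrt B$, has the form familiar from label-efficient prediction [9].

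| Algorithm | Adversary | Fixed-arm regret | Oracle regret |
|---|---|---|---|
| Exp3.P [4] | Adaptive | $T^{1/2}$ | No guarantee |
| SEEU [21] | None | No guarantee | $T^{2/3}$ |
| This paper | Adaptive | $A\in[T^{1/2},T^{2/3}]$ | $T/\sqrt A$, optimal |
| This paper | Adaptive | $A\in[T^{2/3},T^{3/4}]$ | $T^2/A^2$, optimal |
| This paper | Oblivious | $T^{1/2}$ | $T^{1/2}$, optimal |

*Table 1: Simultaneous guarantees, up to logarithmic factors.*

## 2 Regime Switching with an Adversarial Alternative

### 2.1 Problem Formulation

There are $I\ge2$ arms and $T\ge3$ periods. In period $t$ the environment sets rewards $R_{t,1},\dots,R_{t,I}\in\{0,1\}$. Without seeing them, the agent pulls an arm $I_t$ and observes $R_t=R_{t,I_t}$. Write $S_t=\sum_{u\le t}R_u$ and $S_{t,i}=\sum_{u\le t}R_{u,i}$.

An *adaptive adversary* may randomize and may base the rewards of period $t$ on $I_1,\dots,I_{t-1}$. An *oblivious adversary* draws all rewards before play begins. The *fixed-arm regret* is
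$$\mathcal A_T=\max_i S_{T,i}-S_T .$$
Its expectation is at least the *pseudo-regret* $\max_i\mathbb E[S_{T,i}-S_T]$.

In a *regime switching environment* $\theta=(P,\mu)$, a hidden chain $M_t$ on $\{1,\dots,M\}$ has transition matrix $P$ and an arbitrary initial law. Given the chain, the $R_{t,i}$ are independent Bernoulli variables with means $\mu_{M_t,i}$. Let $\Theta$ be the set of models with all $P_{mm'}\ge\epsilon$ and all $\mu_{m,i}\in[\epsilon,1-\epsilon]$. With $\rho^*=\rho^*(\theta)$ the optimal long-run average reward, the *oracle regret* of [21] is
$$\mathcal R_t=t\rho^*-S_t .$$

The agent knows $M,I,\epsilon$ and $T$. The notation $\tilde O$ hides a factor $C(\log T)^C$ with $C$ depending only on $M,I,\epsilon$. In [21], $P$ is also assumed invertible and $\mu$ of full row rank. Our upper bounds need neither assumption, and the instances of Theorem 2 satisfy both.

### 2.2 The Belief MDP

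For a distribution $b$ on regimes, put $\bar c(b,i)=\sum_m b(m)\mu_{m,i}$. Let $H(b,i,r)$ be the belief obtained by conditioning $b$ on reward $r$ from arm $i$ and then applying $P$. The optimal $j$-period values satisfy $V_0=0$ and
$$V_j(b)=\max_i\Big\{\bar c(b,i)\big[1+V_{j-1}(H(b,i,1))\big]+(1-\bar c(b,i))\,V_{j-1}(H(b,i,0))\Big\}.\tag{1}$$
The following is a finite-horizon counterpart of the bias span bound in [21].

**Proposition 1.** *Let $D=1/\epsilon$. For all $\theta\in\Theta$ and all $j,b,b'$, we have $|V_j(b)-V_j(b')|\le D$ and $|V_j(b)-j\rho^*|\le D$.*

Let $\rho_i$ be the stationary mean of arm $i$, and put $\Gamma_i=\rho^*-\rho_i\in[0,1]$. The oracle's advantage over the best fixed arm is $\Gamma=\min_i\Gamma_i$.

## 3 The Audited Optimism Algorithm

The algorithm follows an optimistic base learner and occasionally interrupts it to check on the fixed arms. If the checks raise an *alarm*, it runs Exp3.P for all remaining periods. We use the fact that Exp3.P, run for a known number $n$ of periods, has $\mathbb E\mathcal A_n=O(\sqrt{In\log I})$ against every adaptive adversary ([4]; [7, Chapter 3]).

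### 3.1 The Base Learner

Let $\Theta_T\subset\Theta$ be a $T^{-2}$-net in the entrywise maximum norm, with $\log|\Theta_T|=O(\log T)$. For $\theta\in\Theta_T$, let $b_t^\theta$ be the belief computed under $\theta$ from $M_1=1$ and all observations before period $t$. Define the forecast, loss and excess loss of $\theta$ by
$$f_t(\theta)=\bar c^{\,\theta}(b^\theta_t,I_t),\qquad L_t(\theta)=\sum_{u\le t}(R_u-f_u(\theta))^2,\qquad \mathcal E_t(\theta)=L_t(\theta)-\min_{\theta'\in\Theta_T}L_t(\theta').$$

> **Algorithm 1 (base learner).** Let $\beta=\log(2T|\Theta_T|)$, and repeat the following episodes.
> 1. At the first period $t$ of the episode, choose $\theta\in\Theta_T$ to maximize $\rho^*(\theta)$ subject to $\mathcal E_{t-1}(\theta)\le\beta$.
> 2. In each period $t$, recommend an arm that attains the maximum in (1) for $V^\theta_{T-t+1}(b_t^\theta)$.
> 3. End the episode after the first period $t$ with $\mathcal E_t(\theta)>152\beta$.

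The design uses standard ideas: optimism over a loss-based confidence set [18, 14], rare updates [1], and the recalibration of beliefs from [21]. What we need from it is a $\sqrt T$ bound that survives interruptions.

An *audit* is an interval of periods in which the recommendation is ignored and one fixed arm is pulled. Audits are scheduled from past observations and private randomness. Let $N_t$ be the number of audits begun by period $t$, and let $F_t$ be the sum of $\Gamma_{I_u}$ over audited periods $u\le t$. Each period after an alarm counts as a separate audit.

**Proposition 2.** *There is $\Lambda=\tilde O(1)$ with the following property. Suppose the true model lies in $\Theta_T$ and $M_1=1$. Under any auditing rule, with probability $1-O(1/T)$, for all $t\le T$, all arms $i$ and all intervals $W\subset[1,T]$,*
$$-\Lambda\sqrt T\le\mathcal R_t\le\Lambda\sqrt T+4DN_t+F_t,\tag{2}$$
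$$\Big|\sum_{u\in W}(R_{u,i}-\rho_i)\Big|\le\Lambda\sqrt{|W|}.\tag{3}$$

We fix such a $\Lambda$ with $\Lambda\ge200\,ID\log(IT)$.

### 3.2 The Audits

Against an adaptive adversary, each audit lasts one period and cannot be anticipated.

> **Algorithm 2 (single audits).** Given targets $A$ and $B$, let $p=B/T$. In each period $t$ until the alarm:
> 1. With probability $p$, audit a uniformly random arm. Otherwise follow Algorithm 1.
> 2. Let $\hat S_{t,i}$ be $I/p$ times the total reward seen in audits of arm $i$.
> 3. Raise the alarm if $\Psi_t:=\max_i\hat S_{t,i}-S_t+\Lambda(\sqrt{t/p}+\sqrt T)>8\Lambda A$.

Against an oblivious adversary, audits can be long. We shorten the audits of an arm as our lead over it grows.

> **Algorithm 3 (block audits).** Cut time into frames of length $n=4^K\in[\sqrt T,4\sqrt T)$, and let $w_k=2^k\Lambda^2\sqrt T$. For $i=1,\dots,I$, audit arm $i$ throughout frame $i$, let $\hat\rho_i$ be its average reward there, and set its level to $k_i=0$. Follow Algorithm 1 outside audits. In each later complete frame until the alarm:
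> 1. With probability $1/4$, choose a uniformly random arm $i$, cut the frame into $4^{k_i}$ equal blocks, and audit $i$ on a uniformly random block $W$. Record $d=\sum_{u\in W}(R_{u,i}-\hat\rho_i)$.
> 2. At the end $t$ of the frame, set $\hat S_{t,i}=t\hat\rho_i+\sum 4I\,4^kd$ for every $i$. The sum is over the audits of $i$ made in step 1 so far, and $k$ is the level at that audit. Set $\Phi_{t,i}=S_t-\hat S_{t,i}$.
> 3. Raise the alarm if this frame's audit has $|d|>2\Lambda\sqrt{|W|}$, or if $\Phi_{t,i}<w_{k_i}-48w_0$ for some $i$.
> 4. Increase $k_i$ by one for every arm with $k_i<K$ and $\Phi_{t,i}\ge9w_{k_i}$.

### 3.3 Discussions on the Algorithm

**Computations.** Like SEEU, Algorithm 1 needs a POMDP planner and a search for an optimistic model. We make no claim of computational efficiency. The audits add little computation, and they work with any base learner that satisfies (2).

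**Dependence on the parameters.** The power of $\log T$ in $\Lambda$ grows with $M^2+MI$. We have optimized only the exponent of $T$.

## 4 Regret Bounds

**Theorem 1.** *Let $A,B\in[\sqrt T,T]$ satisfy $AB\max\{A,B\}\ge T^2$. Algorithm 2 has $\mathbb E\mathcal A_T=\tilde O(A)$ against every adaptive adversary, and $\mathbb E\mathcal R_T=\tilde O(B)$ for every $\theta\in\Theta$.*

For the lower bound, take two regimes, a positive matrix $P$ and a stationary start. Arm 1 is *safe*, with mean $s$ in both regimes. Arm 2 is *risky*, with $1>\mu_{1,2}>\mu_{2,2}>0$.

**Theorem 2.** *Fix $P$ and the risky arm, and define $\kappa$, as in one of two cases.*

*(i) The chain is persistent, that is, $P_{11}>P_{21}$. The risky arm is arbitrary, and $\kappa=\log T$.*

*(ii) $P_{11}=P_{22}=3/8$, $\mu_{1,2}=3/4$, $\mu_{2,2}=1/4$, and $\kappa=1$.*

*There is $c>0$, independent of $T$, with the following property. If $A,B\ge1$ and*
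$$AB\max\{A,B\}<c\,T^2/\kappa^7,$$
*then there is $s\in[\mu_{2,2},\mu_{1,2}]$ such that no algorithm has both $\mathbb E\mathcal R_T\le B$ on this instance and pseudo-regret at most $A$ against every adaptive adversary. This holds even for algorithms that know $P$ and $\mu$.*

**Corollary 1.** *Let $M,I\ge2$, $\epsilon\le1/(4M)$ and $a,b\in[0,1]$. Fixed-arm regret $\tilde O(T^a)$ against adaptive adversaries and oracle regret $\tilde O(T^b)$ on $\Theta$ are simultaneously achievable if and only if*
$$\min\{a,b\}\ge\tfrac12\qquad\text{and}\qquad a+b+\max\{a,b\}\ge2 .$$

*Proof.* Sufficiency is Theorem 1. The class $\Theta$ contains the i.i.d. Bernoulli bandits with means near $1/2$, on which the minimax regret is $\Omega(\sqrt T)$ [4]. This gives the first condition. The instances of Theorem 2(ii) embed in $\Theta$ by splitting one regime into copies and duplicating the risky arm. This gives the second. ∎

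**Theorem 3.** *Algorithm 3 has $\mathbb E\mathcal A_T=\tilde O(\sqrt T)$ against every oblivious adversary, and $\mathbb E\mathcal R_T=\tilde O(\sqrt T)$ for every $\theta\in\Theta$.*

**Remark 1 (The two branches).** When $A\ge B$, the oracle guarantee allows only about $B$ audits, so an adversary can hide a gain of $T/\sqrt B$. When $A<B$, the cost of the audits threatens the fixed-arm guarantee itself. Over $t$ periods, that cost plus the estimation error is at least of order $t^{2/3}$, while the learner's lead is only $\Gamma t$. The difference peaks at order $\Gamma^{-2}$, so advantages $\Gamma\ll A^{-1/2}$ must be given up.

**Remark 2 (The hard instances).** Theorem 2 is a minimax statement, and the hard value of $s$ depends on $B$ and $T$. It lies just below the break-even level at which the risky arm stops being useful.

## 5 Analysis: Proof of Theorem 2

Let $q_t$ be the conditional mean of $R_{t,2}$ given the past observations. Call period $t$ *hot* if $q_t\ge q^{\rm hot}$, for a threshold chosen below. Let $X_t$ and $Y_t$ count the hot periods up to $t$ in which the agent pulls the safe arm and the risky arm, respectively. Put
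$$G_t=\sum_{u\le t}\mathbf 1\{I_u=2\}(q_u-s),$$
so that $\mathbb ES_T=Ts+\mathbb EG_T$. We need one technical result, proved in Appendix E.

**Proposition 3 (Break-even instances).** *In both cases of Theorem 2 there are constants $C\ge1$, $\Delta_0\in(0,1]$, $s_0$ and $q^{\rm hot}$ with the following property. For $\Delta\in[1/T,\Delta_0]$, the value $s=s_0-\Delta$ lies in $[\mu_{2,2},\mu_{1,2}]$, and*

*(a) every policy satisfies $\mathbb EG_T\le C+C\Delta\,\mathbb EY_T-\mathbb EX_T/C$;*

*(b) $\rho^*\ge s+\Delta/(C\kappa)$.*

Part (a) also holds at any stopping time $\tau\le T$. To see this, apply it to the policy that pulls only the safe arm after $\tau$.

**Proof of Theorem 2.** Multiplying $A$ and $B$ by $C$ changes only $c$, so assume $A,B\ge C$. Set
$$\alpha=\frac1{4C^2\kappa},\qquad \Delta=\frac{4C\kappa B}{T},\qquad x=\min\{A,B\},$$
so that $C\Delta=B/(\alpha T)$. The hypothesis gives $B^2<cT^2/\kappa^2$, hence $\Delta\le\Delta_0$ when $c$ is small. Take $s=s_0-\Delta$, and suppose that some algorithm has both guarantees.

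*Step 1: The oracle guarantee forces many hot risky pulls.* By (b), $B\ge T(\rho^*-s)-\mathbb EG_T\ge4B-\mathbb EG_T$. Combining this with (a) gives
$$2B+\frac{\mathbb EX_T}{C}\le\frac{B}{\alpha T}\,\mathbb EY_T .$$
Thus $\mathbb EY_T\ge2\alpha T$. Since $Y_T\le T$, we get
$$\mathbb P(Y_T\ge\alpha T)\ge\alpha,\qquad \mathbb EX_T\le CB/\alpha.\tag{4}$$

*Step 2: An adversary hides a gain in the hot periods.* Let $y=\lceil\alpha Tx/B\rceil$, so that $C\Delta y\le x+C\Delta\le2x$. Let $\tau$ be the first period with $Y_t=y$, or $T$ if there is none.

For small $\eta\ge0$, define an adversary as follows. Up to period $\tau$ it simulates the instance, except that the safe arm has mean $s+\eta$ in hot periods. After $\tau$ all rewards are zero. This is a valid adaptive adversary, because $q_t$ and the event $\{t\le\tau\}$ are determined by earlier pulls and rewards. Write $\mathbb P_\eta$ for the resulting law.

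The safe arm's rewards still carry no information about the regime, and an agent could generate them herself. Hence (a) holds at $\tau$ under $\mathbb P_\eta$, and gives $\mathbb E_\eta G_\tau\le3x-\mathbb E_\eta X_\tau/C$. The expected regret to the safe arm equals $\eta\,\mathbb E_\eta Y_\tau-\mathbb E_\eta G_\tau$ and is at most $A$. Therefore
$$\eta\,\mathbb E_\eta Y_\tau+\mathbb E_\eta X_\tau/C\le4A.\tag{5}$$

*Step 3: The gain goes unnoticed.* Up to $\tau$, the law $\mathbb P_0$ is that of the instance. By (4), and by (5) with $\eta=0$,
$$\mathbb P_0(Y_\tau=y)\ge\alpha,\qquad\mathbb E_0X_\tau\le\min\{CB/\alpha,\ 4CA\}\le Cx/\alpha .$$
The conditional laws of the observations under $\mathbb P_0$ and $\mathbb P_\eta$ differ only at hot pulls of the safe arm up to $\tau$. By the chain rule, the relative entropy of the agent's history is
$$\mathbb E_0X_\tau\cdot\mathrm{kl}(s,s+\eta)\le\frac{Cx}{\alpha}\cdot\frac{\eta^2}{(s+\eta)(1-s-\eta)} .$$
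Choose $\eta=c_1\alpha^{3/2}/\sqrt x$, with the constant $c_1$ so small that $s+\eta$ stays away from $1$ and this bound is at most $\alpha^2/2$. Pinsker's inequality then gives $\mathbb P_\eta(Y_\tau=y)\ge\alpha/2$. By (5),
$$4A\ge\frac{\eta y\alpha}{2}\ge\frac{c_1\alpha^{7/2}\,T\sqrt x}{2B}.$$
Squaring yields $AB\max\{A,B\}=A^2B^2/x\ge c_1^2\alpha^7T^2/64$. This contradicts the hypothesis when $c$ is small. ∎

## 6 Conclusion and Open Questions

We have determined, up to logarithms, what it costs to compete with the belief-based oracle while hedging against a wrong model. The frontier is $AB\max\{A,B\}=T^2$ against adaptive adversaries, and there is no trade-off against oblivious ones.

Three questions remain. The first is the optimal dependence on $M$, $I$ and $\epsilon$. The second is whether the frontier can be attained efficiently, given a planner for known models. The third is how the frontier changes when the adversary sees the agent's pulls only after a delay, which interpolates between our two settings.

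# Appendix

### Table of Notations

| Notation | Description |
|---|---|
| $S_t$, $S_{t,i}$ | Total reward of the agent, and of arm $i$ |
| $\mathcal A_T$, $\mathcal R_T$ | Fixed-arm regret and oracle regret |
| $\Gamma_i$, $\Gamma$ | Oracle's advantage over arm $i$, and over the best arm |
| $N_t$, $F_t$ | Number of audits, and sum of $\Gamma_{I_u}$ over audited periods |
| $D$, $\Lambda$ | Span bound $1/\epsilon$, and the logarithmic factor of Proposition 2 |
| $X_t$, $Y_t$ | Hot pulls of the safe arm, and of the risky arm |

## A Proof of Proposition 1

The function $V_j$ is convex, being a maximum of linear functions. Let $\overline V_j$ and $\underline V_j$ be its maximum and minimum, and let $\nu$ be a minimizer. An updated belief has all entries at least $\epsilon$, so it equals $\epsilon\nu+(1-\epsilon)b''$ for some belief $b''$. By (1) and convexity,
$$\overline V_{j+1}\le1+\epsilon\underline V_j+(1-\epsilon)\overline V_j,\qquad \underline V_{j+1}\ge\underline V_j .$$
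Induction gives $\overline V_j-\underline V_j\le D$.

The sequence $\overline V_j$ is subadditive and $\underline V_j$ is superadditive. By Fekete's lemma they have a common growth rate $\rho$, and $\underline V_j\le j\rho\le\overline V_j$. No policy has long-run average above $\rho$, and repeating $j$-period optimal policies earns at least $\underline V_j/j$. Hence $\rho=\rho^*$. ∎

## B Proof of Proposition 2

Let $\theta^*$ be the true model. Put $f_u^*=f_u(\theta^*)$ and $e_t(\theta)=\sum_{u\le t}(f_u(\theta)-f^*_u)^2$.

*Step 1: Confidence bounds.* We have
$$L_t(\theta)-L_t(\theta^*)=e_t(\theta)-\xi_t(\theta),\qquad \xi_t(\theta)=2\sum_{u\le t}(R_u-f_u^*)(f_u(\theta)-f_u^*).$$
By Hoeffding's lemma, $\exp(\pm\xi_t-e_t/2)$ are supermartingales. Ville's inequality and a union bound give $|\xi_t|\le e_t/2+\beta$ for all $t$ and $\theta$, with probability at least $1-1/T$. On this event,
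$$\mathcal E_t(\theta^*)\le\beta,\qquad \tfrac12e_t(\theta)-\beta\le\mathcal E_t(\theta)\le\tfrac32e_t(\theta)+2\beta .$$
So an episode $[t_0,t_1]$ that uses $\theta$ satisfies
$$\rho^*(\theta)\ge\rho^*,\qquad e_{t_0-1}(\theta)\le4\beta,\qquad e_{t_1}(\theta)\le307\beta .$$
If step 3 of Algorithm 1 ends the episode, then also $e_{t_1}(\theta)\ge100\beta$.

*Step 2: The number $J$ of episodes is $\tilde O(1)$.* Birkhoff's theorem [6] says that a positive matrix whose image has diameter $\delta$ in Hilbert's projective metric contracts that metric by the factor $\tanh(\delta/4)$. For $P$ we have $\delta\le2\log(1/\epsilon)$, so the factor is at most $1-\epsilon$. Conditioning on a reward preserves the metric.

Let $\tilde f_u(\theta)$ be the forecast obtained by starting from regime 1 at period $\max\{1,u-\ell\}$. By the contraction, some $\ell=O(\log T)$ gives $|\tilde f_u(\theta)-f_u(\theta)|\le1/T$ for all $u$, $\theta$ and histories.

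Let $\pi_u(\theta)$ be the likelihood of the at most $\ell$ rewards that $\tilde f_u(\theta)$ uses. It is a sum of products of at most $2\ell$ entries of $P$, $\mu$ and $1-\mu$. Both $\pi_u$ and $\pi_u\tilde f_u$ are polynomials of degree at most $2\ell+1$ in the $d_0=M^2+MI$ entries of $\theta$.

Cut $\Theta$ into at most $\lceil6\ell/\epsilon\rceil^{d_0}$ cells of diameter at most $\epsilon/(6\ell)$. Fix a cell and a point $\theta_0$ in it. For $\theta$ in the cell, $\pi_u(\theta)/\pi_u(\theta_0)$ and its reciprocal are at most $(1+\frac1{6\ell})^{2\ell}<\sqrt2$. Along the realized history, define $y_\theta\in\mathbb R^T$ by
$$y_\theta(u)=\frac{\pi_u(\theta)}{\pi_u(\theta_0)}\big(\tilde f_u(\theta)-f_u^*\big).$$
Each coordinate is a polynomial in $\theta$ of degree at most $2\ell+1$. These vectors therefore span a space of dimension $r\le(2\ell+2)^{d_0}$.

On that space consider the increasing sequence of positive definite forms
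$$\mathcal Q_t(y)=\sum_{u\le t}y(u)^2+\frac1T\sum_{u\le T}y(u)^2 .$$
For a completed episode $[t_0,t_1]$ whose $\theta$ lies in the cell, Step 1 and $\beta\ge1$ give
$$\mathcal Q_{t_0-1}(y_\theta)\le2(2\sqrt\beta+1)^2+2\le20\beta,\qquad \mathcal Q_{t_1}(y_\theta)\ge\tfrac12(10\sqrt\beta-1)^2\ge40\beta .$$
So the episode at least doubles $\det\mathcal Q_t$, as in the argument of [1]. Since $\mathcal Q_T=(T+1)\mathcal Q_0$, the cell has at most $r\log_2(T+1)$ completed episodes. Summing over cells gives $J=\tilde O(1)$.

*Step 3: Unaudited periods.* Suppose period $u$ follows the recommendation of $\theta$. By (1),
$$V^\theta_{T-u+1}(b^\theta_u)-V^\theta_{T-u}(b^\theta_{u+1})-R_u=(f_u(\theta)-R_u)\,c_u,\tag{6}$$
where $c_u=1+V^\theta_{T-u}(H^\theta(b_u^\theta,I_u,1))-V^\theta_{T-u}(H^\theta(b_u^\theta,I_u,0))$. This coefficient is known before $R_u$, and $|c_u|\le D+1$.

The unaudited periods up to $t$ form at most $J+N_t$ intervals on which $\theta$ is constant. Sum (6) over each interval, and apply Proposition 1, Step 1 and the Cauchy–Schwarz inequality. With sums over unaudited $u\le t$,
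$$\sum(\rho^*-R_u)\le2D(J+N_t)+(D+1)\sqrt{307\beta JT}+\sum(f_u^*-R_u)c_u .$$
By Azuma's inequality, the last sum is $O(D\sqrt{T\log T})$ for all $t$, with probability at least $1-1/T$.

For $\theta=\theta^*$, relation (6) holds with "$\ge$" whichever arm is pulled. Summing it over all $u\le t$ in the same way gives the lower bound in (2).

*Step 4: Fixed arms and audited periods.* The matrix $P$ contracts the oscillation of a function by the factor $1-\epsilon$. Hence $h_i=\sum_{j\ge0}(P^j\mu_{\cdot,i}-\rho_i)$ has $\|h_i\|_\infty\le D$, and likewise $|\mathbb ES_{T,i}-T\rho_i|\le D$. Moreover,
$$R_{u,i}-\rho_i=\big[R_{u,i}-\mu_{M_u,i}+h_i(M_{u+1})-Ph_i(M_u)\big]+h_i(M_u)-h_i(M_{u+1}).$$
The bracket is bounded by $3D$. It has mean zero given $M_1,\dots,M_u$, all earlier rewards and the agent's randomness.

Azuma's inequality and a union bound over arms and intervals now give (3). Summing over audited periods instead, with $i=I_u$, the last two terms telescope on each audit. With probability at least $1-1/T$, the audited periods up to $t$ therefore contribute at most $F_t+2DN_t+O(D\sqrt{T\log T})$ to $\mathcal R_t$, for all $t$. Together with Step 3, this gives the upper bound in (2). ∎

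## C Proof of Theorem 1

*Step 1: Reduction to the net.* When bounding $\mathbb E\mathcal R_T$, we may assume $M_1=1$, by conditioning on $M_1$ and relabeling the regimes. Replacing $\theta$ by a nearest point of $\Theta_T$ changes the joint law of all rewards by at most $(M+I)/T$ in total variation. The expected total reward of every policy then changes by at most $M+I$. By Proposition 1, $\mathbb E\mathcal R_T$ changes by $O(1)$. So we may also assume $\theta\in\Theta_T$.

*Step 2: Fixed-arm regret.* Against any adaptive adversary, $\hat S_{t,i}-S_{t,i}$ is a martingale up to the alarm. Its increments are bounded by $I/p\le I\sqrt T$, and their conditional variances are at most $I/p$. By Freedman's inequality, with probability at least $1-1/T$,
$$|\hat S_{t,i}-S_{t,i}|\le\Lambda(\sqrt{t/p}+\sqrt T)\tag{7}$$
for all $i$ and all $t$ up to the alarm.

On this event, $\max_iS_{t,i}-S_t\le\Psi_t\le8\Lambda A$ before the alarm. The period of the alarm adds at most $1$, and Exp3.P adds $\tilde O(\sqrt T)$ in expectation. Thus $\mathbb E\mathcal A_T=\tilde O(A)$.

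*Step 3: Oracle regret.* By Hoeffding's inequality, with probability at least $1-1/T$ we have $N_t\le pt+\sqrt{T\log T}$ up to the alarm. Also $F_t\le N_t$. So with probability $1-O(1/T)$, relations (2), (3) and (7) give, up to and including the alarm,
$$\mathcal R_t\le2\Lambda\sqrt T+\Lambda pt,\qquad \Psi_t\le\Lambda\big(5\sqrt T+2\sqrt{t/p}+pt\big)-\Gamma t .$$
If these bounds exclude an alarm, then $\mathbb E\mathcal R_T=\tilde O(\sqrt T+pT)=\tilde O(B)$. There are three cases.

- Suppose $A\ge B$. Then $A^2B\ge T^2$, so $\sqrt{t/p}\le A$ and $pt\le A$. Hence $\Psi_t\le8\Lambda A$ and there is no alarm.
- Suppose $A<B$ and $\Gamma\ge2\Lambda p$. Then $AB^2\ge T^2$, so $2\sqrt{t/p}\le pt+p^{-2}\le pt+A$. Hence $\Psi_t\le6\Lambda A$ and there is no alarm.
- Suppose $A<B$ and $\Gamma<2\Lambda p$. Comparing with the best fixed arm and using Step 2 gives $\mathbb E\mathcal R_T\le\Gamma T+D+\mathbb E\mathcal A_T=\tilde O(B)$. ∎

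## D Proof of Theorem 3

Assume $In\le T$, since otherwise $T$ is bounded. Below, the level $k$ of an arm at the end of a frame means the level used during that frame.

*Step 1: Accuracy of the estimates.* Condition on all the rewards, which is legitimate because the adversary is oblivious. Fix an arm $i$. In each frame after the first $I$, its level defines blocks $W$, each with a deviation $d_W=\sum_{u\in W}(R_{u,i}-\hat\rho_i)$. Call $W$ *bad* if $|d_W|>2\Lambda\sqrt{|W|}$, and *good* otherwise. The block is audited with probability $1/(4I4^k)=|W|/(4In)$.

Good blocks at level $k$ contribute a martingale to $\hat S_{t,i}-S_{t,i}$. It has at most $T/n$ increments, each bounded by $16I\Lambda2^k\sqrt n$. By Azuma's inequality, with probability at least $1-1/T$, all these martingales stay within $16I\Lambda2^k\sqrt{6T\log(IT)}$.

In a frame whose bad blocks have total length $l$, one of them is audited with conditional probability $l/(4In)$. So the probability that bad blocks of total length above $4In\log(IT)$ pass before any is audited is at most $1/(IT)$.

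The first $I$ frames contribute at most $In$. Add the three contributions, summing the first over all levels up to the current one. With probability at least $1-2/T$,
$$|\hat S_{t,i}-S_{t,i}|\le w_k\tag{8}$$
for every arm, at every frame end up to the alarm by which no bad block has been audited.

*Step 2: Fixed-arm regret.* At a frame end that passes both tests, (8) gives $S_{t,i}-S_t\le w_k-\Phi_{t,i}\le48w_0$. The first $I$ frames, the frame of the alarm and an incomplete last frame account for $O(In)$ periods. Exp3.P covers the rest. Thus $\mathbb E\mathcal A_T=\tilde O(\sqrt T)$.

*Step 3: Cost of the audits.* Now let the environment be regime switching, which is a special case of an oblivious adversary. Reduce to $\Theta_T$ as in Appendix C, and work on the event where (2), (3) and (8) hold.

By (3), $|d_W|\le\Lambda\sqrt{|W|}+\Lambda|W|/\sqrt n\le2\Lambda\sqrt{|W|}$, so no block is bad. By (3) and (8),
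$$|\Phi_{t,i}-(\Gamma_it-\mathcal R_t)|=|t\rho_i-\hat S_{t,i}|\le2w_k.\tag{9}$$
Let $\bar t$ be the time of the alarm, or $T$ if there is none. Put $\mathcal R^*=\max_{0\le t\le\bar t}\mathcal R_t$.

Suppose arm $i$ spends $j$ frames at a level $k<K$ by time $\bar t$. If $j\ge2$, it was not promoted at the end $t\ge(j-1)n$ of the next-to-last of these frames. Then (9) gives $\Gamma_it\le11w_k+\mathcal R^*$. Since $n\le w_k$, it follows for every $j$ that
$$jn\Gamma_i\le12w_k+\mathcal R^* .$$

After the first $I$ frames, each frame adds to $F_t$ an amount in $[0,n]$ with conditional mean $\sum_i n\Gamma_i4^{-k_i}/(4I)$. Blocks at level $K$ have length one, and there are at most $\sqrt T$ frames. So these conditional means sum to at most
$$\frac14\Big[\sum_{k\ge0}4^{-k}(12w_k+\mathcal R^*)+\sqrt T\Big]\le7w_0+\frac{\mathcal R^*}3 .$$
Any random variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{\zeta}\le e^{2\mathbb E\zeta}$. Ville's inequality therefore gives, with probability at least $1-1/T$,
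$$F_{\bar t}\le In+14w_0+\tfrac23\mathcal R^*+n\log T .$$
Substitute this and $N_{\bar t}\le\sqrt T$ in (2). We get $\mathcal R^*\le\frac23\mathcal R^*+15w_0$, that is, $\mathcal R^*\le45w_0$.

*Step 4: There is no alarm.* At level $0$, (9) gives $\Phi_{t,i}\ge-47w_0$, so the test is passed.

An arm at level $k\ge1$ was promoted at some earlier time $t'$ with $\Phi_{t',i}\ge9w_{k-1}$. By (9) and the lower bound in (2), $\Gamma_it'\ge6w_{k-1}=3w_k$. Applying (9) at $t\ge t'$ gives $\Phi_{t,i}\ge w_k-45w_0$, so the test is passed again.

Thus, with probability $1-O(1/T)$, there is no alarm and $\mathcal R_T\le45w_0=\tilde O(\sqrt T)$. ∎

## E Proof of Proposition 3

Let $Z_T$ be the total number of risky pulls.

### E.1 Persistent chains

Identify a belief with the risky arm's predicted mean $q\in[\mu_{2,2},\mu_{1,2}]$. Let $\bar q$ be its stationary value, and let $\lambda=P_{11}-P_{21}\in(0,1)$. A safe pull moves $q$ to $\bar q+\lambda(q-\bar q)$. A risky pull moves it to $q^+$ with probability $q$ and to $q^-\le q^+$ otherwise, with the same mean as after a safe pull. Both $q^+$ and $q^-$ are nondecreasing in $q$.

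*Step 1: The break-even level.* A *spell* pulls the risky arm until a bounded stopping time $\sigma\ge1$ of its own rewards. By optional stopping,
$$\mathbb E_q\sum_{t\le\sigma}(q_t-\bar q)=\frac{q-\mathbb E_qq_{\sigma+1}}{1-\lambda}\le\frac1{1-\lambda}.\tag{10}$$
Let $s_0$ be the undiscounted Gittins index [10] of the stationary belief,
$$s_0=\sup_\sigma\frac{\mathbb E_{\bar q}\sum_{t\le\sigma}q_t}{\mathbb E_{\bar q}\sigma}\le\mu_{1,2}.$$
The spell that makes a second pull only after a success shows that $\gamma:=s_0-\bar q>0$. By (10), any spell whose ratio is at least $s_0-\gamma/2$ has
$$\mathbb E_{\bar q}\sigma\le\frac{2}{\gamma(1-\lambda)}.\tag{11}$$
Set $q^{\rm hot}=\bar q+\gamma/2$ and $\Delta_0=\gamma/4$.

*Step 2: A potential function.* Let $U(q)=\sup_\sigma\mathbb E_q\sum_{t\le\sigma}(R_t-s_0)$ and $v=\max\{U,0\}$. The function $U$ is convex, being a supremum of affine functions, and $0\le v\le1/(1-\lambda)$ by (10). The definition of $s_0$ and (11) give $U(\bar q)=0$. Dynamic programming gives
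$$U(q)=q-s_0+q\,v(q^+)+(1-q)\,v(q^-).\tag{12}$$

Induction on the bound for $\sigma$ shows that $v$ is nondecreasing. By (12), so is $U(q)-q$. Hence $v(q)=0$ for $q\le\bar q$, and $v(q)\ge q-\bar q$ for $q\ge\bar q$. By convexity,
$$v(\bar q+\lambda(q-\bar q))\le\lambda v(q)\le v(q)-(1-\lambda)\max\{q-\bar q,0\}.\tag{13}$$

*Step 3: Part (a).* Sum (12) over risky pulls and (13) over safe pulls. This gives
$$\mathbb EG_T\le\frac1{1-\lambda}+\Delta\,\mathbb EZ_T-\frac{(1-\lambda)\gamma}2\,\mathbb EX_T .$$
A risky pull in a period that is not hot has $q_t-s\le-\gamma/4$. So we also have $G_T\le Y_T-\frac\gamma4(Z_T-Y_T)$. Multiply the expectation of this inequality by $4\Delta/\gamma\le1$ and add it to the previous one:
$$\Big(1+\frac{4\Delta}\gamma\Big)\mathbb EG_T\le\frac1{1-\lambda}+\Delta\Big(1+\frac4\gamma\Big)\mathbb EY_T-\frac{(1-\lambda)\gamma}2\,\mathbb EX_T .$$
The factor on the left lies in $[1,2]$, so (a) follows.

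*Step 4: Part (b).* Fix a spell whose ratio is at least $s_0-\Delta/2$, and let $g(q)=\mathbb E_q\sum_{t\le\sigma}(R_t-s)$. Then $g(\bar q)\ge\Delta/2$.

Both $g(q)$ and $\mathbb E_q\sigma$ are affine in $q$, and $|g(q)|\le\mathbb E_q\sigma$. Since $\bar q$ is an interior point, (11) bounds both functions, and hence their slopes, by constants independent of $\Delta$. After $O(\log T)$ safe pulls, the belief therefore satisfies $g(q)\ge\Delta/4$, because $\Delta\ge1/T$.

Alternate such waits with this spell. Each cycle has bounded length. Given the past, its expected length is $O(\log T)$ and its expected gain over the safe arm is at least $\Delta/4$. By optional stopping, the long-run gain is $\Omega(\Delta/\log T)$, which is (b).

### E.2 The explicit chain

Write $z=b(1)-b(2)$, so that $q=\frac12+\frac z4$. The belief stays in $[-\frac14,\frac14]$. On this interval, the function
$$\phi(z)=\frac{1-2z}{4(2-z)}$$
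takes values in $[\frac1{14},\frac16]$ and has $|\phi'|\le\frac14$. A safe pull moves $z$ to $-z/4$. A risky pull moves it to $\phi(z)$ after a failure, and to $-\phi(-z)$ after a success.

Define the Markov operator
$$\mathcal Kg(z)=\frac{2-z}4\,g(\phi(z))+\frac{2+z}4\,g\big(\phi(-z)/4\big).$$
It multiplies Lipschitz constants by at most $\frac14\cdot\frac16+\frac9{16}\cdot\frac14+\frac9{16}\cdot\frac1{16}<\frac14$. So $\mathcal K^j\mathrm{id}$ converges geometrically to a constant $z_0\in[0,\frac16]$. The function $\psi=\sum_{j\ge0}(\mathcal K^j\mathrm{id}-z_0)$ satisfies
$$\psi(z)=z-z_0+\mathcal K\psi(z),$$
and $\psi-\mathrm{id}$ is $\frac13$-Lipschitz. In particular, $\psi$ increases with slope between $\frac23$ and $\frac43$.

Set $s_0=\frac12+\frac{z_0}4$ and $v(z)=\frac14\psi(\max\{z,-z/4\})$. The oscillation of $v$ is below $1$. Call a period hot if $z\ge\frac1{14}$. Writing $z'$ for the next belief, we have two inequalities.

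- A risky pull gives $q-s_0+\mathbb Ev(z')=\frac14\psi(z)\le v(z)$, with equality if $z\ge0$.
- A safe pull gives $v(z')=v(z)$ if $z<0$, and $v(z')=\frac14\psi(z/16)\le v(z)$ if $z\ge0$. In a hot period the loss is at least $\frac14\cdot\frac23\cdot\frac{15}{16}\cdot\frac1{14}>\frac1{100}$.

Summing them gives $\mathbb EG_T\le1+\Delta\,\mathbb EZ_T-\mathbb EX_T/100$. A risky pull fails with probability at least $1/4$, and the next period is then hot. Hence $\mathbb EZ_T\le1+4\,\mathbb E[X_T+Y_T]$. With $\Delta_0=1/800$, part (a) holds for $C=200$.

Finally, consider the policy that pulls the risky arm exactly when $z\ge0$. It attains equality in both inequalities above, and it never pulls the safe arm twice in a row. Its long-run reward is therefore at least $s+\Delta/2$, which gives (b). ∎
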